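# Nearly Tight Bounds on the Order of Task Affinities for Multitask Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Task grouping splits $T$ tasks into a few groups and fits one model to each. The groups are often chosen from task affinities, that is, from the losses of models trained on at most $\alpha$ tasks at a time. This paper determines how large the order $\alpha$ must be. We consider linear graph neural networks whose tasks have feature covariances within a factor $\kappa$ of a common matrix, and we assume no planted groups. Order $\kappa\log(1/\varepsilon)$ is necessary and sufficient for a $(1+\varepsilon)$-optimal grouping, up to powers of $\log\kappa$. Below order $\kappa$, the best approximation ratio is $\kappa/\alpha$ up to logarithms. In our hard instances, every small subset yields exactly the same trained weights whichever grouping is optimal. The upper bound extrapolates affinity scores across subset sizes, and it is attained with a number of trainings linear in $T$. The extrapolation also converges exponentially for nonlinear networks whose training is analytic in the task weights.

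## 1 Introduction

Can trainings on small sets of tasks reveal which large sets should be trained together? Suppose that a graph carries a hundred node labeling tasks and only a few networks can be deployed. Trying every group is impossible, so the groups must be chosen from cheaper experiments. Standley et al. [2] predict the loss of a group from its pairs. Li, Ju, Sharma, and Zhang [1] find that such predictions deteriorate as groups grow. They train on random subsets of $\alpha$ tasks instead, and cluster the resulting *higher-order task affinities*.

What a higher order buys has remained unexplained. The analysis in [1] assumes planted groups and a common set of labeled nodes. In that model, pairs already determine the loss of every group (Section 3.2). The experiments in [1] point to a feature that the model omits: different tasks see different parts of the graph diffusion.

We show that this heterogeneity sets the required order. Let $\kappa$ measure the mismatch between the tasks' diffused feature covariances. Let $\mathcal R(\alpha,\kappa)$ be the best approximation ratio that any rule can guarantee from all trainings on at most $\alpha$ tasks. Up to logarithmic factors in $\alpha/\kappa$,

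$$\mathcal R(\alpha,\kappa)\approx\frac{\kappa}{\alpha}\quad\text{for }\alpha\ll\kappa,\qquad\qquad \mathcal R(\alpha,\kappa)\approx1+e^{-\alpha/\kappa}\quad\text{for }\alpha\gg\kappa .$$

Thus pairwise affinities can be off by a factor of order $\kappa$, and no fixed order works for all task collections. On the other hand, the order never has to grow with the number of tasks or the size of the model.

**Approach.** For the upper bound, we show that an affinity score is nearly a polynomial in the reciprocal of the subset size. A signed combination of scores of several orders then predicts the loss of any group. For the lower bound, we construct two regression problems whose losses agree exactly on small subsets and differ on large ones. We connect them like the arms of a Wheatstone bridge, so that a hidden conflict between tasks appears only when the arms disagree.

**Summary of Contributions.** First, we prove upper and lower bounds on $\mathcal R(\alpha,\kappa)$ that determine the required order up to powers of $\log\kappa$. The lower bound holds even if the rule also sees the trained weights and all task gradients at those weights. Second, we attain the upper bound with $O(T)$ trainings for fixed budget, heterogeneity, and accuracy. Third, we extend the prediction guarantee to nonlinear networks, and we show that unequal task weights reduce the order needed for constant accuracy to about $\sqrt\kappa$.

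**Organization.** Section 2 reviews related work. Section 3 formulates the problem, Section 4 gives the algorithms, and Section 5 states the guarantees. Appendix A proves the lower bound. Appendices B and C contain the remaining proofs.

## 2 Related Work

### 2.1 Modeling task relationships

Group performance has been predicted from pairs [2], random subsets [1], gradients [3, 4], and learned surrogates [5, 6]. Wu et al. [7] identify misaligned covariances as a cause of negative transfer. Zhang and Cheng [8] study how gradient affinities depend on the overlap between tasks' samples. These works concern particular predictors or mechanisms. We are not aware of an earlier lower bound on the order that applies to every grouping rule.

### 2.2 Clustering with loss functions

Task grouping is a sum-of-minimum problem. Ding et al. [9] obtain an $O(\kappa^2\log b)$ approximation for $b$ groups and smooth, strongly convex losses with condition number $\kappa$. Sampling-based approximation schemes [10, 11] fit centers to samples of size at least $1/\varepsilon$. Algorithm 1 reuses their sampling and halving recursion. Our estimator lets it run on trainings whose size is logarithmic in $1/\varepsilon$.

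### 2.3 Extrapolation from small samples

Our estimator is a generalized jackknife, or Richardson extrapolation [12]. Expansions of fixed order are known for smooth functionals [13, 14]. We need a growing order, sampling without replacement, and the right dependence on $\kappa$. Gunn [15] uses a different analyticity condition to predict data deletion from derivatives of the learner.

Kong and Valiant [16] estimate regression risk by polynomial approximation with direct access to the data. Proposition 5.7 uses the same idea. Extrapolation of ridge bias curves is unstable under measurement error [17], whereas our lower bound holds for exact measurements. Our proofs also use Buchholz's factorization of operator moments [18] and Uvarov's addition of point masses to a spectral measure [19].

## 3 Investigating Task Relationships

### 3.1 Setup and background

**Problem setup.** We use the linear model of [1], but let each task have its own labeled nodes. Let $P_GX$ be the matrix of diffused node features. Let $Z_i$ contain its rows at the nodes labeled for task $i$, and let $y_i$ contain the labels, with any normalization absorbed. For a nonempty $S\subseteq[T]$, define

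$$\ell_i(w)=\|Z_iw-y_i\|^2,\qquad w_S=\arg\min_w\sum_{i\in S}\ell_i(w),$$

$$f_i(S)=\ell_i(w_S),\qquad F(S)=\frac1{|S|}\sum_{i\in S}f_i(S).$$

Every family of nonnegative quadratic losses arises in this way, on any sufficiently large graph with invertible $P_G$. One takes disjoint labeled sets and solves for $X$.

**Heterogeneity.** Write $A_i=Z_i^\top Z_i$. The tasks have *heterogeneity at most $\kappa$* if some $\Sigma\succ0$ satisfies $\Sigma\preceq A_i\preceq\kappa\Sigma$ for all $i$.

**Affinity scores.** From now on, $G$ denotes a group of tasks. For $i\in G$ and a uniformly random $m$-subset $S$ of $G$, define

$$\theta_i^{(m)}(G)=\mathbb E[f_i(S)\mid i\in S],\qquad \bar\theta^{(m)}(G)=\mathbb E\,F(S).$$

The first is the diagonal affinity score of [1], computed within $G$.

### 3.2 What do small subsets reveal?

**Q1: Are pairs enough?** They are when $\kappa=1$, as in [1]. In that case,

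$$F(G)=\frac1{|G|}\sum_{i\in G}F(\{i\})+\frac1{2|G|^2}\sum_{i,j\in G}\|w_{\{i\}}-w_{\{j\}}\|_\Sigma^2 ,$$

and the groups of size at most two determine every term.

**Q2: How accurate is averaging?** For general $\kappa$, the average over small subsets has the following guarantee.

**Lemma 3.1.** *For $2\le m\le|G|$,*

$$\bar\theta^{(m)}(G)\le F(G)\le\Big(1+\frac{\kappa}{m-1}\Big)\bar\theta^{(m)}(G).$$

*The first inequality also holds for $m=1$.*

*Proof.* The first inequality follows by evaluating each subset at $w_G$. For the second, change coordinates so that $\Sigma=I$. Draw $S$ uniformly and then draw $i$ uniformly from $S$. Put

$$\bar w=\mathbb Ew_S,\quad h_i=\mathbb E[w_S\mid i]-\bar w,\quad H=\mathbb E\|h_i\|^2,\quad V=\mathbb E\|w_S-\bar w\|^2 .$$

The $h_i$ sum to zero, so

$$H=\mathbb E\Big\langle\frac1m\sum_{j\in S}h_j,\;w_S-\bar w\Big\rangle\le\sqrt{HV/m}.$$

Hence $V\ge mH$. Conditioning on $i$ and using $A_i\succeq I$ gives

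$$\bar\theta^{(m)}(G)\ge\mathbb E\ell_i(\bar w+h_i)+V-H\ge\mathbb E\ell_i(\bar w+h_i)+(m-1)H.$$

Finally, $\sqrt{F(G)}\le\sqrt{\mathbb E\ell_i(\bar w)}\le\sqrt{\mathbb E\ell_i(\bar w+h_i)}+\sqrt{\kappa H}$. Cauchy–Schwarz completes the proof. ∎

### 3.3 Task grouping from affinities of bounded order

The cost of a partition of $[T]$ is $\sum_G|G|F(G)$, summed over its groups. Let $\mathrm{OPT}$ be the least cost with at most $b$ groups. Overlapping groups do not lower this optimum, because it equals $\min_{w_1,\dots,w_b}\sum_i\min_k\ell_i(w_k)$.

A *rule of order $\alpha$* receives $b$ and the exact values $f_i(S)$ for all $i\in S$ with $|S|\le\alpha$. It outputs a partition into at most $b$ groups. It may use randomness and unlimited computation.

Define $\mathcal R(\alpha,\kappa)$ as the infimum of the $r$ for which some such rule has expected cost at most $r\cdot\mathrm{OPT}$ on every instance of heterogeneity at most $\kappa$. The dimension, $T$, and $b$ are unrestricted.

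## 4 Our Approach

### 4.1 Estimating group losses by extrapolation

Fix positive integers $s$ and $K$, and let $m_j=s(K+j)$ for $0\le j\le K$. Write $n=|G|$. If $n\le2sK$, set $\hat f_i(G)=f_i(G)$. Otherwise, set

$$\hat f_i(G)=\sum_{j=0}^Kc_j\,\theta_i^{(m_j)}(G),\qquad c_j=\prod_{l\ne j}\frac{m_j(1-m_l/n)}{m_j-m_l}.\tag{1}$$

This estimator uses affinities of order at most $2sK$.

**Lemma 4.1.** *We have $\sum_j|c_j|\le(4e)^K$. The estimator is exact whenever $f_i(S)$ is a polynomial of degree at most $K$ in $\lambda_S=\mathbf 1_S/|S|$.*

*Proof.* The first claim follows from $|c_j|\le(2K)^K/(j!(K-j)!)$.

If $f_i(S)=P(\lambda_S)$, then $\theta_i^{(m)}=n\,\mathbb E[(\lambda_S)_iP(\lambda_S)]$. A monomial of degree $q$ in $r\ge1$ distinct coordinates has expectation $m^{-q}(m)_r/(n)_r$, where $(m)_r$ is the falling factorial. This is a polynomial in $1/m$ of degree at most $q-1$. Hence $\theta_i^{(m)}$ is a polynomial in $1/m$ of degree at most $K$. Formula (1) is its Lagrange interpolation at $1/n$, where it equals $f_i(G)$. ∎

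### 4.2 Finding task groups by sampling and halving

Let $0<\varepsilon\le1$, $r=\lceil\kappa/\varepsilon\rceil$, and $\eta=\varepsilon/(4r+4)$. Choose $s$ and $K$ so that (1) has relative error at most $\eta$ in Theorem 5.3 below.

Each group will be represented by a set $R$ of at most $r$ tasks. With $R_i=R\cup\{i\}$, we score the assignment of task $i$ to $R$ by

$$d(i,R)=\gamma_{i,R}\Big(\hat f_i(R_i)+2\eta\sum_{j\in R_i}\hat f_j(R_i)\Big).$$

Here $\gamma_{i,R}=1$ if $i\in R$, and $\gamma_{i,R}=(1+\kappa/|R|)^2$ otherwise.

> **Algorithm 1: Task grouping from extrapolated affinities**
>
> Explore a tree whose nodes hold a set $V$ of unassigned tasks and a list $\mathcal C$ of representatives. The root is $([T],\emptyset)$. A node with $V\ne\emptyset$ has up to two children.
>
> 1. **Sample**, if $|\mathcal C|<b$. Draw a size uniformly from $1,\dots,\min(r,|V|)$. Append a uniformly random subset of $V$ of that size to $\mathcal C$.
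> 2. **Halve**, if $\mathcal C\ne\emptyset$. Remove the $\lceil|V|/2\rceil$ tasks with the smallest $\min_{R\in\mathcal C}d(i,R)$, and assign each to its best representative.
>
> Repeat independently a number of times depending only on $b,\kappa,\varepsilon$. Output the partition at the leaf with the smallest total score.

## 5 Theoretical Analysis

**Notations.** The symbols $c,C,C_0,\kappa_0$ and $\lesssim$ refer to positive absolute constants, which we have not optimized.

**Characterization of the required order.** The following theorem is our main result.

**Theorem 5.1.** *For all $\alpha\ge2$ and $\kappa\ge\kappa_0$,*

$$\max\Big\{\frac{c\kappa}{\alpha\log^6\alpha},\;1+\kappa^{-3}e^{-C\alpha(\log\kappa)^4/\kappa}\Big\}\le\mathcal R(\alpha,\kappa)\le1+\min\Big\{\frac\kappa{\alpha-1},\;C\kappa e^{-c\alpha/\kappa}\Big\}.$$

*The lower bound holds for $b=2$. It remains valid if the rule also sees $w_S$, $\ell_j(w_S)$, and $\nabla\ell_j(w_S)$ for every $|S|\le\alpha$ and every $j\in[T]$.*

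**Corollary 5.2.** *For $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/2$, the least order $\alpha^\star$ with $\mathcal R(\alpha^\star,\kappa)\le1+\varepsilon$ satisfies*

$$\frac{\kappa\log(1/\varepsilon)}{\log^7\kappa}\lesssim\alpha^\star\lesssim\kappa\log\frac\kappa\varepsilon .$$

*Proof.* The upper bound is immediate. If $\varepsilon\le\kappa^{-6}$, the second lower bound gives $\alpha^\star\gtrsim\kappa\log(1/\varepsilon)/\log^4\kappa$. Otherwise, the first gives $\alpha^\star\gtrsim\kappa/\log^6\kappa$, and $\log(1/\varepsilon)\le6\log\kappa$. ∎

**Prediction and efficiency.** The exponential upper bound comes from a guarantee for the individual task losses in every group.

**Theorem 5.3.** *Let $k\ge1$, $K=2k$, and $s=\lceil C_0\kappa\rceil$. For every group $G$,*

$$\sum_{i\in G}|\hat f_i(G)-f_i(G)|\le3\kappa e^{-k}\sum_{i\in G}f_i(G).$$

**Theorem 5.4.** *With probability at least $0.99$, Algorithm 1 returns a partition of cost at most $(1+\varepsilon)^5\,\mathrm{OPT}$. It uses $O_{b,\kappa,\varepsilon}(T)$ trainings, each on $O(\kappa\log(2\kappa/\varepsilon))$ tasks.*

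Thus linearly many small trainings, as sought in [1], suffice without any separation assumption. The constant multiplying $T$ is exponential in a polynomial of $b$, $\kappa$, and $1/\varepsilon$.

**Nonlinear networks.** Estimator (1) applies to any learner. The next guarantee does not require convexity, and $f_i$ may be a validation loss.

**Assumption 5.5.** We have $f_i(S)=\Phi_i(\lambda_S)$. The function $\Phi_i$ is holomorphic and bounded by $B$ at all points of $\mathbb C^T$ whose $\ell_1$ distance from the probability simplex is less than $\rho$, where $0<\rho\le1$.

**Theorem 5.6.** *Under Assumption 5.5, with $s=\lceil C_0/\rho^2\rceil$, we have $|\hat f_i(G)-f_i(G)|\le Be^{-K}$ for every $G$ and $i\in G$.*

For example, run gradient descent on $\sum_j\lambda_j\ell_j$ from a fixed initialization, with step sizes summing to $\tau$. The parameters may include task-specific heads. Suppose that within complex distance $r_0$ of the real iterates, each $\nabla\ell_j$ is holomorphic, bounded by $M$, and $H$-Lipschitz. Suppose that the validation losses are holomorphic and bounded by $B$ there.

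By induction on the steps, changing $\lambda$ by $\rho$ in $\ell_1$ moves every iterate by at most $\rho M\tau e^{H\tau}$. So Assumption 5.5 holds with $\rho=\min\{1,r_0e^{-H\tau}/(M\tau)\}$.

**Subsets versus weights.** The barrier at order $\kappa$ is specific to training with equal weights.

**Proposition 5.7.** *In the setting of Section 3, suppose that a rule sees $\min_w\sum_i\lambda_i\ell_i(w)$ for every probability vector $\lambda$ supported on at most $\alpha$ tasks. For $0<\varepsilon\le1/2$, order $\alpha=O(\sqrt{\kappa/\varepsilon}\,\log(\kappa/\varepsilon))$ suffices for ratio $1+\varepsilon$.*

## 6 Conclusion

This paper determined, up to logarithmic factors, the order of task affinities needed to group regression tasks. The answer depends only on the accuracy and on the heterogeneity of the diffused features. Below order $\kappa$, plain averaging is nearly optimal. Above it, extrapolation converges exponentially.

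Several questions remain. What are the exact logarithmic factors? Our hard instances have large dimension, so how does the answer change in low dimension? Can the gain from unequal weights be obtained stably from few trainings?

## A Proof of the Lower Bound in Theorem 5.1

**Proof Sketch:** Claim A.1 constructs rational functions that agree exactly at $1,\dots,\alpha$. Claim A.2 realizes them through regression tasks, as functions of the subset size. Claim A.3 uses two such realizations to hide a partition of the tasks.

Fix an integer $L\ge1$, and put

$$\phi=\frac\pi{2L},\quad D=16L-1,\quad\psi=\frac\pi{D+1},\quad\delta=1-\sqrt{\cos\psi}\asymp L^{-2},\quad\Xi=\exp(6\alpha2^{-L}).$$

A $D\times D$ symmetric tridiagonal matrix $J$ is *admissible* if its diagonal is zero and its other entries lie in $[0,1-\delta]$. For $y>0$, let

$$k_J(y)=e_1^\top\big((1+y)I-\sqrt y\,J\big)^{-1}e_1>0 .$$

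A *mixture* is a finite sum $H(x)=\sum_jp_jk_{J_j}(x/u_j)$ with admissible $J_j$, weights $p_j\ge0$, and scales $u_j\in[\alpha/(3L),15\alpha]$. Its *mass* is $\sum_jp_j$.

**Claim A.1.**

*(a) For $M\ge5\alpha$, there are mixtures $H^\pm$ of mass $O(L^6\Xi\alpha/M)$ with $H^+(x)-H^-(x)=x/(x+M)$ for all $x\in[\alpha]$.*

*(b) For $x_*\in[4\alpha,10\alpha]$, there are mixtures $H^\pm$ of mass $O(L^6\Xi)$ that agree on $[\alpha]$ and differ by $1$ at $x_*$.*

*Proof.* **Step 1: isolating a pair of poles.** Let $k_\vartheta(y)=(1+y)/|y-e^{\mathrm i\vartheta}|^2$. We show that for $\vartheta\in[\phi/2,\pi]$, this function is a combination of two functions $k_J$ with coefficients $O(L^5)$. For $\vartheta=\pi$, take $J=0$.

Otherwise, put $t=2\cos(\vartheta/2)$, and let $\nu$ be the uniform distribution on $\{\pm t\}$. If $\mu_J$ is the spectral measure of $J$ at $e_1$, then

$$k_J(y)=\int\frac{d\mu_J(z)}{1+y-z\sqrt y},\qquad k_\vartheta(y)=\int\frac{d\nu(z)}{1+y-z\sqrt y}.$$

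Take the $J$ whose entries next to the diagonal all equal

$$\beta=\frac t{2\cos\psi}\le\frac{\cos2\psi}{\cos\psi}\le\cos\psi .$$

Its extreme eigenvalues are $\pm t$. They have total spectral mass $p=4\sin^2\psi/(D+1)\asymp L^{-3}$. Let $\eta=1/\cos\psi-1\asymp L^{-2}$. The measure $(\mu_J+\eta p\nu)/(1+\eta p)$ is symmetric and has $D$ atoms. It is therefore the spectral measure of a Jacobi matrix $J'$ with zero diagonal.

The square of the $l$th off-diagonal entry of a Jacobi matrix is $N_l/N_{l-1}$, where $N_l$ is the least squared norm of a monic polynomial of degree $l$ under the spectral measure. Since $\mu_J\le\mu_J+\eta p\nu\le(1+\eta)\mu_J$, the squared entries of $J'$ are at most $(1+\eta)\beta^2\le\cos\psi$. Thus $J$ and $J'$ are admissible, and

$$k_\vartheta=\frac{(1+\eta p)k_{J'}-k_J}{\eta p}.$$

**Step 2: duality.** Let $\mathcal X=[\alpha]$ in part (a), and $\mathcal X=[\alpha]\cup\{x_*\}$ in part (b). Consider real numbers $c_x$ such that

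$$\Big|\sum_{x\in\mathcal X}c_xk_\vartheta(x/u)\Big|\le1\quad\text{for all }\vartheta\in[\phi/2,\pi],\ u\in[\alpha/(3L),15\alpha].\tag{2}$$

The vectors $\pm(k_\vartheta(x/u))_{x\in\mathcal X}$ have a compact convex hull. By the separating hyperplane theorem and Step 1, it suffices to deduce from (2) that

$$\text{(a)}\quad\Big|\sum_xc_x\frac x{x+M}\Big|\lesssim\frac{L\Xi\alpha}M,\qquad\qquad\text{(b)}\quad|c_{x_*}|\lesssim L\Xi.\tag{3}$$

The positive and negative terms of the resulting combination then give $H^\pm$.

Define $E(\zeta)=\sum_xc_x\zeta/(x-\zeta)$ and $\Psi(v)=e^{-v/2}E(e^v)$. A direct calculation gives

$$\operatorname{Im}\Psi(\log u+\mathrm i\vartheta)=u^{-1/2}\sin(\vartheta/2)\sum_xc_xk_\vartheta(x/u).$$

So $|\operatorname{Im}\Psi|\le u^{-1/2}$ for $u$ as in (2) and $\vartheta\in[\phi/2,2\pi-\phi/2]$. Apply the gradient estimate for harmonic functions on discs of radius $\phi/2$. It gives $|\Psi'|\lesssim Lu^{-1/2}$ for $u\in[\alpha/L,5\alpha]$ and $\vartheta\in[\phi,2\pi-\phi]$.

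On the line $\vartheta=\pi$, the function $\Psi$ is purely imaginary. Integrating from that line yields

$$|E(\zeta)|\lesssim L\qquad\text{for }\alpha/L\le|\zeta|\le5\alpha,\quad|\arg\zeta|\ge\phi.\tag{4}$$

**Step 3: removing the poles of $E$.** Consider the closed sector and the Blaschke product

$$\Omega=\{\zeta:|\zeta+\alpha|\le4\alpha,\ |\arg(\zeta+\alpha)|\ge\phi\},\qquad\Gamma(\zeta)=\prod_{x=1}^\alpha\frac{(\zeta+\alpha)^L-(x+\alpha)^L}{(\zeta+\alpha)^L+(x+\alpha)^L}.$$

Since $\sin\phi\ge1/L$, the bound (4) holds on $\Omega$. The function $\Gamma$ vanishes on $[\alpha]$, and its poles lie in the interior of $\Omega$. It has modulus one on the straight edges of $\Omega$. For $|\zeta+\alpha|\ge4\alpha$, it satisfies $\Xi^{-1/2}\le|\Gamma|\le\Xi^{1/2}$.

In part (a), $\Gamma E$ is holomorphic outside $\Omega$, including at infinity. The maximum principle gives $|E|\lesssim L\Xi$ for $|\zeta+\alpha|\ge4\alpha$. Schwarz's lemma then gives $|E(-M)-E(\infty)|\lesssim L\Xi\alpha/M$, which is (3a).

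In part (b), apply the maximum principle to $\frac{\zeta-x_*}{\zeta+2\alpha}\Gamma(\zeta)E(\zeta)$. The first factor has modulus at most $15$ on $\partial\Omega$. The value of the product at $x_*$ is $-c_{x_*}\Gamma(x_*)x_*/(x_*+2\alpha)$, which gives (3b). ∎

A *gadget* is a family of positive definite quadratic forms $q_i(a,w)$, for $i\in[T]$ and a scalar $a$, such that for every nonempty $S$,

$$\min_w\frac1{|S|}\sum_{i\in S}q_i(a,w)=\sigma(|S|)\,a^2 .$$

We call $\sigma$ its *profile*, and define its heterogeneity as in Section 3. Gadgets can be scaled, and they can be added using disjoint variables $w$. Their profiles then scale and add, and any common bound on heterogeneity is preserved.

**Claim A.2.** *Let $h$ be an integer with $0\le h\le\delta\alpha/(6L)$, and let $T>h$. Each mixture $H$ of mass at most $1/4$ has a gadget of heterogeneity $O(L^2\alpha/(h+1))$ with profile $\sigma_H\le1$, satisfying the following.*

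*(i) The value $\sigma_H(m)$ depends on $H$ only through $H(m-h)$, and does not depend on $H$ when $m\le h$. If $h=0$, then $\sigma_H=1-H$.*

*(ii) For $m\ge\max(2h,1)$, with the convention $0^0=1$,*

$$|\sigma_H(m)-\sigma_{H'}(m)|\ge\frac12\Big(\frac h{32em}\Big)^{hD}\,|H(m-h)-H'(m-h)| .$$

*Proof.* **Construction.** We build a layered graph whose vertices are $D$-tuples of subsets of $[T]$.

- The *trunk* has levels $0,\dots,hD$. Starting from the empty tuple, the sets are filled in order to size $h$, one element per level. Each level contains all tuples of the prescribed sizes.
- Each term $j$ of $H$ has its own *branch* of $D$ levels, following the last trunk level. Level $l$ of a branch is a copy of the tuples whose first $l$ sets have size $h+1$ and whose other sets have size $h$.

An edge labeled $i$ joins a tuple to each tuple on a next level obtained by inserting $i$. Trunk edges have parameters $t_e=1$ and $\beta_e=1/2$. Edges entering level $l$ of branch $j$ have

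$$t_e=\frac{u_j-h}{h+1},\qquad\beta_e=\sqrt{\frac{u_j}{u_j-h}}\cdot\begin{cases}\sqrt{p_j},&l=1,\\(J_j)_{l-1,l},&l\ge2.\end{cases}$$

Give each vertex $v$ a variable $w_v$, where the variable of the empty tuple is $a$. Set

$$q_i=\sum_vw_v^2+\sum_{e=(v,v')\text{ labeled }i}\big(t_ew_{v'}^2-2\beta_e\sqrt{t_e}\,w_vw_{v'}\big).$$

**Heterogeneity.** Since $h/u_j\le\delta/2$, the edges labeled $i$ that leave any vertex satisfy $\sum\beta_e^2\le(1-\delta/2)^2$. By Cauchy–Schwarz, the cross terms of $q_i$ have total absolute value at most $1-\delta/2$ times the sum of its square terms. Each vertex has at most one incoming edge labeled $i$. Therefore

$$\frac\delta2\sum_vw_v^2\le q_i\le2\Big(1+\frac{15\alpha}{h+1}\Big)\sum_vw_v^2 .$$

**Profile.** Average over a set $S$ of size $m$. Only tuples of subsets of $S$ remain connected to $a$, so all other variables vanish at the minimum. If $m\le h$, no branch is connected to $a$.

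The remaining form is invariant under permuting $S$ separately in each of the $D$ sets. Its minimizer is therefore constant on every level, and the minimum depends on $S$ only through $m$. Rescale each level's variable by the square root of the size of the level. A level whose most recently enlarged set has size $d$ then has diagonal entry $1+dt_e/m$. Its coupling to the preceding level is $-\beta_e\sqrt{t_ed(m-d+1)}/m$.

Suppose that $x=m-h>0$, and put $y=x/u_j$. Branch $j$ has matrix

$$\frac{u_j}m\big((1+y)I-\sqrt y\,J_j\big),$$

and its coupling to the trunk is $-\sqrt{p_ju_jx}/m$. Eliminating all branches thus subtracts $(x/m)H(x)$ from the last diagonal entry of the trunk. This proves (i).

Now eliminate the trunk from its far end. All pivots lie in $(0,2]$. When $m\ge2h$, the squared coupling at a level with parameter $d$ is at least $d/(8m)$. Each elimination therefore multiplies the difference between the pivots for $H$ and $H'$ by at least $d/(32m)$. The product of these factors is $(h!/(32m)^h)^D$. Since $x/m\ge1/2$, this proves (ii). ∎

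**Claim A.3.** *Let $\kappa\ge18$. Take two gadgets of heterogeneity at most $\kappa$ whose profiles agree on $[\alpha]$. Add $9a^2/\kappa$ to each, obtaining $q^\pm$ with profiles $\sigma_\pm$. For $\xi\in\{\pm1\}^T$, define*

$$\ell_i(V,z,w^+,w^-)=q_i^+(1-V,w^+)+q_i^-(1+V,w^-)+(z-\xi_iV)^2 .$$

*These tasks have heterogeneity at most $\kappa$. For $|S|\le\alpha$, the trained weights, and every task's loss and gradient at those weights, do not depend on $\xi$. Moreover, if $v_S$ is the variance of $(\xi_i)_{i\in S}$, then*

$$F(S)=\min_V\big[\sigma_+(1-V)^2+\sigma_-(1+V)^2+v_SV^2\big]=\sigma_++\sigma_--\frac{(\sigma_+-\sigma_-)^2}{\sigma_++\sigma_-+v_S},\tag{5}$$

*where $\sigma_\pm$ are evaluated at $|S|$.*

*Proof.* The quadratic part of $\ell_i$ consists of the two original gadgets and $18V^2/\kappa+(z-\xi_iV)^2$. This last form lies between $(3/\kappa)(V^2+z^2)$ and $3(V^2+z^2)$, which proves the heterogeneity bound.

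Minimizing over $w^\pm$ and $z$ gives (5). If $|S|\le\alpha$, then $\sigma_+=\sigma_-$, so the minimizer has $V=z=0$. The only term involving $\xi$ vanishes there, together with its gradient. ∎

*Proof of the lower bound.* On the instances of Claim A.3, the output of any rule is independent of $\xi$. With $b=2$, it contains a group $Y$ with $|Y|\ge T/2$. If $\xi$ is uniform among vectors with $n_1$ positive and $n_2$ negative entries, then

$$\mathbb E[v_Y\mid Y]=\frac{|Y|-1}{|Y|}\cdot\frac{4n_1n_2}{T(T-1)}.\tag{6}$$

**The first bound.** Take $L=\lceil\log_2\alpha\rceil$, so that $\Xi\le e^6$. We may assume that $\alpha L^6/\kappa$ is below a small constant, since otherwise the bound follows from $\mathcal R\ge1$.

Let $M=\kappa/9$. The forms $(a-w_i)^2+\|w\|^2/M$, with $w\in\mathbb R^T$, lie between $1/(3M)$ and $3$ times $a^2+\|w\|^2$. They are a gadget of heterogeneity at most $\kappa$ with profile $m/(m+M)$.

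Claim A.1(a) supplies mixtures $H^\pm$ of mass at most $W=O(\alpha L^6/\kappa)$. Apply Claim A.2 with $h=0$ to $H^\pm/(4W)$, and rescale. This gives profiles $4W-H^\pm$ with heterogeneity $O(L^2\alpha)\le\kappa$. Hence Claim A.3 applies with

$$\sigma_+(m)=\frac m{m+M}+4W-H^+(m)+\frac9\kappa,\qquad\sigma_-(m)=4W-H^-(m)+\frac9\kappa .$$

Let $T=2\lceil\kappa\rceil$ and $n_1=n_2=T/2$. Grouping by sign and taking $V=1$ shows that

$$\mathrm{OPT}\le4T\sigma_-(T/2)\lesssim T\alpha L^6/\kappa .$$

On the other hand, $\sigma_+(|Y|)\ge1/2$, so (5) gives $F(Y)\ge v_Y/3$. By (6), the rule's expected cost is at least $T/12$. This proves the first bound.

**The second bound.** Take

$$L=\lceil\log_2\kappa\rceil,\qquad T=10\alpha,\qquad h=\lfloor C_1L^2\alpha/\kappa\rfloor .$$

Choose the constant $C_1\ge2$ so that Claim A.2 gives heterogeneity at most $\kappa$. Its condition on $h$ holds once $\kappa\ge\kappa_0$.

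Fix an integer $m\in[T/2,T]$. Apply Claim A.1(b) with $x_*=m-h$, scale both mixtures by a common factor to mass at most $1/4$, and apply Claim A.2. The resulting profiles agree on $[\alpha]$. At $m$, they differ by at least

$$\omega=cL^{-6}e^{-C\alpha L^4/\kappa}.$$

Here we used $\Xi\le e^{6\alpha/\kappa}$ and $hD\lesssim\alpha L^3/\kappa$, and the fact that $h\ge1$ implies $h\ge\alpha/\kappa$.

Form the instance of Claim A.3 for each such $m$. Add these instances, using disjoint variables and the same $\xi$. Let $F_0(|S|)$ be the sum of the values (5) with $v_S=0$. All profiles are at most $2$, so $F_0\le4T$. We also have $F(S)\ge F_0(|S|)$ for all $S$, and

$$F(S)\ge F_0(|S|)+\omega^2v_S/20\qquad\text{whenever }|S|\ge T/2 .$$

Choose $n_1+n_2=T$ to minimize $n_1F_0(n_1)+n_2F_0(n_2)$. We may take $n_1,n_2\ge1$, because splitting a group never increases its cost. Grouping by sign attains this minimum, so it equals $\mathrm{OPT}$ and is at most $4T^2$.

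By (6), $\mathbb E[v_Y\mid Y]\ge2/T$. The rule's expected cost therefore exceeds $\mathrm{OPT}$ by at least $\omega^2/20$. Hence $\mathcal R\ge1+\omega^2/(80T^2)$. Since $\alpha^2\le\kappa^2e^{2\alpha/\kappa}$, this proves the second bound for $\kappa\ge\kappa_0$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 5.3

Assume that $n=|G|>2sK$, and write $F=F(G)$. Choose coordinates in which $w_G=0$ and $\frac1n\sum_{i\in G}A_i=I$. Then $I/\kappa\preceq A_i\preceq\kappa I$. Put $X_i=A_i-I$ and $g_i=Z_i^\top y_i$. With sums over $G$,

$$\sum_iX_i=0,\quad\sum_ig_i=0,\quad\|X_i\|\le\kappa,\quad\Big\|\sum_iX_i^2\Big\|\le n\kappa,\quad\sum_i\|g_i\|^2\le n\kappa F.\tag{7}$$

Let $\Delta$ and $\bar g$ be the averages of $X_i$ and $g_i$ over a uniform $m$-subset $S$ of $G$.

**Claim B.1.** *If $m\ge2k\kappa$, then $\mathbb E\|\Delta^{k-1}\bar g\|^2\le(32k\kappa/m)^kF$.*

*Proof.* For a partition $\pi$ of $[2k]$, let $N_\pi$ be the sum of $g_{i_1}^\top X_{i_2}\cdots X_{i_{2k-1}}g_{i_{2k}}$ over all sequences in $G$ that are constant on each block of $\pi$. Any $r$ distinct tasks lie in $S$ with probability $p_r=(m)_r/(n)_r\le(m/n)^r$. Möbius inversion on the partition lattice gives

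$$\mathbb E\|\Delta^{k-1}\bar g\|^2=m^{-2k}\sum_\pi a_\pi N_\pi,\qquad a_\pi=\sum_{\sigma\text{ refines }\pi}\mu(\sigma,\pi)\,p_{|\sigma|}.$$

Splitting a block into $j$ parts contributes a factor $(j-1)!$ to $|\mu(\sigma,\pi)|$. A block $B$ has at most $2^{|B|}|B|!$ ordered partitions. Thus

$$|a_\pi|\le4^k(m/n)^{|\pi|}\prod_{B\in\pi}|B|!\,.$$

By (7), $N_\pi=0$ if $\pi$ has a singleton. Otherwise, read the product from right to left, and keep a tensor factor $\mathbb R^n$ for the index of each unfinished block. This writes $N_\pi$ as a product of operators of three kinds.

- The first factor of a block is a column operator $v\mapsto\sum_iX_iv\otimes e_i$, of norm at most $\sqrt{n\kappa}$.
- The last factor of a block is the corresponding row operator, with the same bound.
- Every other factor is block diagonal, of norm at most $\kappa$.

At the two ends of the product, $g_i$ replaces $X_i$ and the bound becomes $\sqrt{n\kappa F}$. Hence $|N_\pi|\le Fn^{|\pi|}\kappa^{2k-|\pi|}$.

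The sum of $\prod_B|B|!$ over partitions with $r$ blocks is the Lah number $\binom{2k-1}{r-1}(2k)!/r!$. Only $r\le k$ contributes, so the expectation is at most

$$4^kF\sum_{r\le k}\binom{2k-1}{r-1}\Big(\frac{2k\kappa}m\Big)^{2k-r}\le\Big(\frac{32k\kappa}m\Big)^kF.\qquad∎$$

Now $w_S=(I+\Delta)^{-1}\bar g$. Let $u_S=\sum_{j=0}^{k-2}(-\Delta)^j\bar g$, so that $w_S-u_S=(I+\Delta)^{-1}(-\Delta)^{k-1}\bar g$. Every size used in (1) satisfies $m\ge2sk$. For such $m$ and a uniform $i\in S$,

$$\mathbb E\|Z_i(w_S-u_S)\|^2\le\kappa\,\mathbb E\|\Delta^{k-1}\bar g\|^2\le\kappa(16\kappa/s)^kF .$$

Since $\mathbb E\ell_i(w_S)\le F$, Cauchy–Schwarz gives

$$\mathbb E|\ell_i(w_S)-\ell_i(u_S)|\le3\kappa(16\kappa/s)^{k/2}F .$$

The function $\ell_i(u_S)$ is a polynomial of degree at most $2k$ in $\lambda_S$, and it equals $f_i(G)$ at $S=G$. By Lemma 4.1, the mean of $|\hat f_i(G)-f_i(G)|$ over $G$ is at most $(4e)^{2k}\cdot3\kappa(16\kappa/s)^{k/2}F$. This is at most $3\kappa e^{-k}F$ for large $C_0$. ∎

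### B.2 Proof of the upper bound in Theorem 5.1

Choose the partition of least estimated cost, using exact values for groups of size at most $\alpha$. Estimating larger groups by $\bar\theta^{(\alpha)}$ gives ratio $1+\kappa/(\alpha-1)$, by Lemma 3.1.

Next, put $k=\lfloor\alpha/(4s)\rfloor$ and $\eta=3\kappa e^{-k}$. If $\eta\le1/3$, Theorem 5.3 gives ratio $(1+\eta)/(1-\eta)\le1+3\eta$. If $\eta>1/3$, the first rule already achieves $1+3\eta$. Indeed, $\kappa/(\alpha-1)$ is at most $\kappa$ when $k=0$, and at most $1$ when $k\ge1$. Finally, $3\eta\le C\kappa e^{-c\alpha/\kappa}$. ∎

### B.3 Proof of Theorem 5.4

By the choice of $s$ and $K$,

$$f_i(R_i)\le d(i,R)/\gamma_{i,R}\le f_i(R_i)+\varepsilon F(R_i).$$

This implies two properties.

**(P1)** We have $d(i,R)\ge\ell_i(w_R)$. This is immediate for $i\in R$. For $i\notin R$, the normal equations give

$$Z_iw_R-y_i=\Big(I+Z_i\Big(\sum_{j\in R}A_j\Big)^{-1}Z_i^\top\Big)(Z_iw_{R_i}-y_i),$$

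and the matrix on the right has norm at most $1+\kappa/|R|$.

**(P2)** If $R$ is a uniform subset of $G$ of size $\min(r,|G|)$, then $\mathbb E\sum_{i\in G}d(i,R)\le(1+\varepsilon)^3|G|F(G)$. To see this, draw $i$ uniformly from $G$ and condition on whether $i\in R$. Then $R_i$ is a uniform subset of its size, and $i$ is uniform in it. Apply the first inequality of Lemma 3.1, and note that $\gamma_{i,R}\le(1+\varepsilon)^2$.

Fix an optimal partition, and call one of its groups *served* once we give it a representative. Follow this path down the tree.

- Suppose that at least $\varepsilon|V|/8$ tasks of $V$ are unserved. Then some unserved group $G$ has $|G\cap V|\ge\varepsilon|V|/(8b)$. Take the sampling child, and give its new representative $R$ to $G$.
- Otherwise, take the halving child.

At a sampling step, with probability at least $r^{-1}(\varepsilon/(8eb))^r$, the set $R$ lies in $G\cap V$ and has size $\min(r,|G\cap V|)$. It is then uniform. By (P2) and Markov's inequality, with conditional probability at least $\varepsilon/2$, the numbers $a_i=d(i,R)$ for $i\in G\cap V$ sum to at most $(1+\varepsilon)^4|G|F(G)$. Here we used that removing tasks cannot increase a group's cost.

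There are at most $b$ sampling steps. They all succeed with probability bounded below in terms of $b,\kappa,\varepsilon$, and repetition raises this probability to $0.99$. Suppose that they do, and sort the numbers $a_i$ as $a_{(1)}\ge a_{(2)}\ge\cdots$.

Consider a halving step with $|V|=v$. Each served task that is assigned has score at most $a_i$. Fewer than $\varepsilon v/8$ unserved tasks are assigned. If there are any, then $v>8$ and at least $v/4$ served tasks remain. Each assigned task thus has score at most $a_{(\lceil v/4\rceil)}$, and the unserved ones contribute at most

$$\varepsilon\int_{v/8}^{v/4}a_{(\lceil x\rceil)}\,dx .$$

These intervals do not overlap across steps. The leaf's total score is therefore at most $(1+\varepsilon)\sum_ia_i\le(1+\varepsilon)^5\,\mathrm{OPT}$. By (P1), the cost of the output is at most its score.

After $j$ halvings, there are $O_b((j+1)^b)$ nodes, each with at most $T2^{-j}$ unassigned tasks. So each tree needs $O_b(T)$ scores, and each score uses at most $2^{r+1}$ trainings. ∎

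## C Proofs of the Extensions

### C.1 Proof of Theorem 5.6

Write $\Phi=\Phi_i$, $\nu=\lambda_G$, and $\Lambda=2K/\rho$. On the simplex, Cauchy's estimates give $|D^q\Phi[v_1,\dots,v_q]|\le B\Lambda^q$ for $q\le2K$ and $\|v_l\|_1\le1$. Fix a size $m$ used in (1). We bound the Taylor remainder at $\nu$ using Stein's method of exchangeable pairs.

Consider random vectors $\chi\in[0,1]^G$ with coordinate sum $m$, of the following form. The coordinates in a set $J$ are fixed and have an integer sum. The other coordinates indicate a uniform subset of $G\setminus J$ of the required size. Put $x=\chi/m-\nu$. Then $\|\mathbb Ex\|_1\le2|J|/m$.

For $0\le j\le K$, let $N_j$ be the supremum of

$$\frac{\big|\mathbb E\,D^{j+q}\Phi(\nu+tx)[x^{\otimes j},v_1,\dots,v_q]\big|}{B\Lambda^{j+q}}$$

over $t\in[0,1]$, $q\le2(K-j)$, fixed vectors with $\|v_l\|_1\le1$, and all such $\chi$ with $|J|\le2(K-j)+1$. Thus $N_0\le1$.

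For $j\ge1$, write the integrand as $\Upsilon(x)[x]$, where the linear functional $\Upsilon(x)$ contains the other $j-1$ copies of $x$. Outside $J$, pick a selected task $a$ and an unselected task $a'$ uniformly, and put $u=e_a-e_{a'}$. Swapping them preserves the distribution, so

$$\mathbb E\,\Upsilon(x)[x-\mathbb Ex]=\frac{m'(n'-m')}{2mn'}\,\mathbb E\big(\Upsilon(x)-\Upsilon(x-u/m)\big)[u].$$

Here $n'=|G\setminus J|$, and $m'$ is the size of the random subset. The prefactor is at most $1/2$. If no swap exists, the left side is zero.

Express the difference as an integral of the derivative along the swap. Conditioning on $a,a'$ fixes two more coordinates. The derivative falls either on $D^{j+q}\Phi$ or on one of the $j-1$ copies of $x$. Adding the term $\mathbb E\,\Upsilon(x)[\mathbb Ex]$, we obtain

$$N_j\le\frac{4K}mN_{j-1}+\frac2m\big(\Lambda N_{j-1}+(j-1)N_{j-2}\big),$$

where the last term is absent for $j=1$. Since $m\ge K/\rho^2$, induction gives $N_j\le(9\sqrt{K/m})^j$.

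Now take $J=\{i\}$ and $\chi_i=1$. The expected remainder after the Taylor polynomial of degree $K-1$ has absolute value at most

$$\frac{B\Lambda^KN_K}{K!}\le B\Big(\frac{18e}{\rho\sqrt s}\Big)^K .$$

By Lemma 4.1, the error of (1) is at most $(4e)^K$ times this quantity. That is at most $Be^{-K}$ for large $C_0$. ∎

### C.2 Proof of Proposition 5.7

Fix a group $G$ with mean loss $\bar\ell$. For $j\in G$, let

$$\varphi_j(t)=\min_w\big[(1-t)\ell_j(w)+t\bar\ell(w)\big].$$

For uniform $j$ and $t\in[0,1]$, we have $tF(G)\le\mathbb E\varphi_j(t)\le F(G)$. It therefore suffices to estimate the values $\varphi_j(1-\varepsilon)$.

The optimal weighted loss is analytic near the vertex $e_j$. Each Taylor coefficient of order less than $\alpha$ in the coordinates $(\lambda_i)_{i\ne j}$ involves at most $\alpha$ tasks. So the rule knows the Taylor coefficients of $\varphi_j$ at zero up to order $\alpha-1$.

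Choose coordinates with $w_{\{j\}}=0$ and $A_j=I$, and write $\bar\ell(w)=w^\top Aw-2g^\top w+\bar\ell(0)$. Then

$$\varphi_j(t)=(1-t)\ell_j(0)+t\bar\ell(0)-t^2g^\top\big(I+t(A-I)\big)^{-1}g .$$

The rule thus knows the first two terms, and also $g^\top p(A)g$ for every polynomial $p$ of degree at most $\alpha-3$.

At $t=1-\varepsilon$, the inverted matrix has spectrum in $[\varepsilon,\kappa]$. The Chebyshev polynomial approximation of $1/x$ of degree $\alpha-3$ on this interval has relative error at most $2e^{-2(\alpha-2)\sqrt{\varepsilon/\kappa}}$. The term being approximated is at most $\bar\ell(w_{\{j\}})$, and

$$\mathbb E\,\bar\ell(w_{\{j\}})\le F(G)+\kappa\,\mathbb E\|w_{\{j\}}-w_G\|_{A_j}^2\le(1+\kappa)F(G).$$

Hence the stated order determines every $F(G)$ to relative error $2\varepsilon$. Rescale $\varepsilon$ by a constant and choose the partition of least estimated cost. ∎
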